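\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\Prob{\mathop{\mathsf{Prob}}\nolimits}
\def\E{\mathbb{E}}
\def\cc{{\boldsymbol c}}
\def\F{\mathcal{F}}
\def\HH{\mathcal{H}}
\def\XX{\mathcal{X}}
\def\NN{\mathcal{N}}
\def\one{\mathbf{1}}
\def\LoP{\mathsf{LoP}}
\def\emac{\varepsilon_{\mathsf{mach}}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\title{\bf The smoothed componentwise condition number of triangular
systems has order $n\log n$ at fixed noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
Take an $n\times n$ triangular system with entries in $[-1,1]$ and add
independent Gaussian noise of variance $\sigma^2$ to its triangular part
and right-hand side. We prove that, for fixed $\sigma>0$, the expected
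logarithm of the componentwise condition number is
$\ln n+\ln\ln n+O_\sigma(1)$, whatever the initial system. The previous
upper bound had leading term $5\ln n$. We also prove the upper bound
$2\ln n+\ln(1+1/\sigma)+O(1)$ for all $\sigma$, and show that some
initial system attains it when $\sigma$ is at most a small multiple of
$(n\ln n)^{-1/2}$.}
\end{quote}

\section{Introduction}

Forward substitution solves a lower triangular system $Lx=b$ much more
accurately than normwise perturbation theory predicts.
Wilkinson~\cite[p.~105]{Wilkinson} recorded this in the 1960s. The size
of the discrepancy became clear when Viswanath and Trefethen~\cite{VT}
proved that the normwise condition number of a standard Gaussian
triangular matrix is almost surely $2^{n+o(n)}$.

As Higham~\cite{Higham89} stressed, the backward error of forward
substitution is small in each entry separately. The relevant quantity is
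therefore the {\em componentwise condition number} $\cc(L,b)$. Cheung
and Cucker showed that it is usually polynomial in $n$, first for
standard Gaussian data~\cite{CC09} and then~\cite{CC13} in the smoothed
model of Spielman and Teng~\cite{ST}.

In this model one chooses a {\em center}, that is, a lower triangular
matrix $\bar L$ and a vector $\bar b$ with all entries in $[-1,1]$. The
pair $(L,b)$ is obtained by adding independent $\NN(0,\sigma^2)$
variables to the entries of $\bar b$ and to those of $\bar L$ on and
below the diagonal. Throughout the paper we write
$$
  \omega=\frac{1+\sigma}{\sigma}.
$$
The main theorem of~\cite{CC13} states that, for $t>n(n+1)$,
$$
 \Prob\{\cc(L,b)>t\}\le\sqrt{\frac2\pi}\,
 \frac{\omega n^3(n+1)^2}{t-n(n+1)},\qquad
 \E\ln\cc(L,b)\le\ln\omega+5\ln n+2.65 .
$$
The average-case bound of~\cite{CC09} has the same exponent $5$, and we
know of no later improvement of either result. We lower this exponent to
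$2$ with the same dependence on $\sigma$, and to $1$ at the price of a
logarithm and a fixed power of $\omega$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$, all
$\sigma>0$, every center and all $t\ge2$,
$$
 \Prob\{\cc(L,b)>t\}\le
 \frac{C\omega n}{t}\,\min\{n,\ \omega^{10}\ln t\}
$$
and
$$
 \E\ln\cc(L,b)\le\ln(\omega n)+\ln\min\{n,\ \omega^{10}\ln n\}+C .
$$
\end{theorem}

Each term in the last minimum gives the true order in its own regime.

\begin{theorem}\label{thm:lower}
{\rm(i)} For each $\sigma>0$ there are $c_\sigma>0$ and $n_\sigma$ such
that, for $n\ge n_\sigma$ and every center,
$\Prob\{\cc(L,b)\ge c_\sigma n\ln n\}\ge1-n^{-1/4}$. Consequently,
uniformly over all centers,
$$
  \E\ln\cc(L,b)=\ln n+\ln\ln n+O_\sigma(1).
$$
{\rm(ii)} There are absolute constants $c_0,C>0$ and, for each $n\ge5$,
a center such that, for $0<\sigma\le c_0(n\ln n)^{-1/2}$,
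$$
  \E\ln\cc(L,b)\ge\ln\omega+2\ln n-C .
$$
\end{theorem}

Part (i) includes the average case, which is the center $(0,0)$. It can
be summarized as follows:
\begin{quote}
{\sl At a fixed noise level, every perturbed triangular system has, with
high probability, componentwise condition of order $n\log n$.}
\end{quote}
Unlike those in~\cite{CC13}, our constants are not made explicit. Nor do
we determine the exact order for all $\sigma$ between the two regimes.
Part (ii) shows that the exponent $10$ cannot be lowered below $2$, but
we do not claim that $10$ is optimal.

These bounds translate into bounds on accuracy. Let $\tilde x$ be the
solution computed with machine precision $\emac$. The asymptotic
{\em loss of precision}, in decimal digits, is
$$
 \LoP(x)=\limsup_{\emac\to0}\ \log_{10}
 \max_{k\le n}\frac{|\tilde x_k-x_k|}{\emac|x_k|}.
$$

\begin{corollary}\label{cor:lop}
Suppose that forward substitution is implemented with componentwise
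backward error at most $(B+o(1))\emac$, where $B$ depends only on $n$.
Then, under the hypotheses of Theorem~\ref{thm:main},
$$
 \E\,\LoP(x)\le\log_{10}B+\log_{10}(\omega n)
 +\log_{10}\min\{n,\ \omega^{10}\ln n\}+C .
$$
\end{corollary}

The proof in~\cite{CC13} varies one entry at a time, with the others
fixed. We keep the idea of reducing to a single Gaussian variable, but
we extract this variable from a whole rectangular block of $L$.
Hilbert's inequality combines the blocks, and a convexity argument adds
the resulting heavy-tailed terms without loss. This gives the quadratic
bound.

For the bound of order $n\log n$ we prove that two solutions of the
substitution recurrence become proportional exponentially fast. For
products of perturbed matrices of a fixed size, effective results of
this kind are due to Atnip, Froyland, Gonz\'alez-Tokman and
Quas~\cite{AFGQ} and to Bednarski, DeWitt and Quas~\cite{BDQ}. Our
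recurrence has unbounded order, and we argue differently. We borrow from
Schenker's work on band matrices~\cite{Schenker} the principle that an a
priori upper bound, combined with large fluctuations of the logarithm,
forces decay; see also Chen and Smart~\cite{CS}. The fluctuations come
from a slowly varying change of variables. This device goes back to
Pfister's proof of the Mermin--Wagner theorem~\cite{Pfister} and was
applied to band matrices by Cipolloni, Peled, Schenker and
Shapiro~\cite{CPSS}. No result of these papers is needed below.

\section{Preliminaries}

The letter $C$ denotes an absolute constant that may change from line to
line. We write $\|\cdot\|$ for the Euclidean or spectral norm,
$\hat u=u/\|u\|$, and $\varphi$ for the standard Gaussian density. For a
sequence $y$, the initial segments $y_{\le k}$ and $y_{<k}$ have the
obvious meaning. Vectors are padded with zeros when necessary.

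\subsection{Componentwise condition numbers}

Put $x_0=1$, $l_{i0}=-b_i$, $a_i=(l_{i0},\dots,l_{i,i-1})$ and
$d_i=l_{ii}$. Then $Lx=b$ reads
\begin{equation}\label{eq:rec}
  d_kx_k=-\ip{a_k}{x_{<k}}\qquad(k\ge1).
\end{equation}
Let $\gamma_{ki}$ be the entries of $L^{-1}$. Almost surely all $d_k$,
$x_k$ and $\gamma_{ki}$ with $1\le i\le k$ are nonzero, and we assume
so.

The condition number $\cc(L,b)$ is the largest first-order relative
change in a component of $x$ per unit of entrywise relative change in
the data. Since $\partial x_k/\partial l_{ij}=-\gamma_{ki}x_j$,
$$
 \cc(L,b)=\max_{1\le k\le n}\frac1{|x_k|}
 \sum_{i=1}^k\sum_{j=0}^i|\gamma_{ki}l_{ij}x_j| .
$$
Define
$$
 W_i=\sum_{j=0}^{i-1}|l_{ij}x_j|,\qquad
 T_{ik}=\frac{|\gamma_{ki}|W_i}{|x_k|},\qquad
 S_k=\sum_{i=1}^kT_{ik}.
$$
By~\eqref{eq:rec} we have $|d_ix_i|\le W_i$ and $S_1=1$. Hence
\begin{equation}\label{eq:cS}
  1\le\max_{k\le n}S_k\le\cc(L,b)\le2\max_{k\le n}S_k .
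\end{equation}

\subsection{Smoothed analysis}

Scaling $(L,b)$ does not change $\cc(L,b)$. Except in the proof of
Theorem~\ref{thm:lower}(ii), we divide the data by $\sigma$. Thus the
$l_{ij}$, $0\le j\le i$, are independent with
$$
  l_{ij}\sim\NN(\bar l_{ij},1),\qquad|\bar l_{ij}|\le\omega .
$$
We write $\bar a_i=\E a_i$. We also append independent centered rows for
all $i>n$, so that~\eqref{eq:rec} defines $x_k$ for every $k$. Let
$\F_s$ be the $\sigma$-field generated by the first $s$ rows, and set
$$
 X_k=\|x_{\le k}\|,\qquad
 U_k=\frac{\|x_{\le k}\|_1}{X_k}\in[1,\sqrt{k+1}\,].
$$

A {\em solution from time $s$} is a sequence $y=(y_j)_{j\ge0}$ such that
$y_{\le s}$ is $\F_s$-measurable and $d_ky_k=-\ip{a_k}{y_{<k}}$ for all
$k>s$. It is also a solution from any later time. For example, $x$ is a
solution from time $0$, and the $i$th column of $L^{-1}$, with zeroth
coordinate $0$, is a solution from time $i$.

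\subsection{Cuts}\label{sec:cuts}

For $0\le s<k$, the {\em cut} at $s$ is the block
$A=(l_{ij})_{s<i\le k,\ 0\le j\le s}$. The vector
$p=(\gamma_{ki})_{s<i\le k}$ depends only on the $l_{ij}$ with
$s<j\le i\le k$. Block elimination shows that every solution $y$ from
time $s$ satisfies
\begin{equation}\label{eq:cut}
  y_k=-p^{\mathsf T}Ay_{\le s}.
\end{equation}
When the entries outside $A$ are fixed,
\begin{equation}\label{eq:affine}
  \gamma_{ki}l_{ij}x_j\ \text{ is linear in $A$, for all }0\le j<i\le k.
\end{equation}
Indeed, only one of the three factors involves $A$. It is $l_{ij}$ if
$j\le s<i$, it is $x_j$ if $j>s$, and it is $\gamma_{ki}$ if $i\le s$.
In the last two cases linearity follows from~\eqref{eq:cut}.

Let $P,Q$ be unit vectors depending only on entries outside $A$. To
{\em split $A$ along $(P,Q)$} is to write
$$
 v=P^{\mathsf T}AQ,\qquad\mu=P^{\mathsf T}(\E A)Q,\qquad
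 A=A^\circ+(v-\mu)PQ^{\mathsf T}.
$$
Let $\HH$ be generated by $A^\circ$ and the entries outside $A$.
Orthogonal components of a standard Gaussian vector are independent, so
$v\sim\NN(\mu,1)$ given $\HH$. Given the entries outside $A$, each entry
$l^\circ_{ij}$ of $A^\circ$ has mean $\bar l_{ij}$ and variance at most
$1$. By Minkowski's inequality, for weights $w_{ij}\ge0$ depending only
on the entries outside $A$,
\begin{equation}\label{eq:mink}
 \E\Big[\Big(\sum w_{ij}|l^\circ_{ij}|\Big)^2\ \Big|\
 \text{entries outside }A\Big]\le\Big(2\omega\sum w_{ij}\Big)^2 .
\end{equation}

\section{Preliminary results}

If $m$ variables have tails $K/t$, the union bound gives their sum the
tail $Km^2/t$. Our first result removes a factor $m$ for the sums that
occur in this paper.

\begin{proposition}\label{prop:sum}
Let $K\ge1$ and let $S=T_1+\dots+T_m$ with all $T_s\ge0$. Suppose that
for each $s$ there are a $\sigma$-field $\HH$ and a variable $v$, with
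conditional law $\NN(\mu,1)$ given $\HH$, such that:
\begin{itemize}
\item[\rm(a)] $T_s\le(\Theta+|v-\mu|)/|v|$, where $\Theta\ge0$ is
$\HH$-measurable and $\E\Theta^2\le K^2$;
\item[\rm(b)] $S=|v|^{-1}\sum_e|\alpha_e+\beta_ev|$, a finite sum with
$\HH$-measurable $\alpha_e,\beta_e$.
\end{itemize}
Then $\Prob\{S>t\}\le CKm/t$ for all $t\ge Km^2$. If $m=1$, this holds
for all $t>0$.
\end{proposition}

\begin{proof}
Let $F(t)=\Prob\{S>t\}$. Fix $t\ge K$ and put $\Omega=\{t<S\le2t\}$. We
claim that, for each $s$,
\begin{equation}\label{eq:claim}
 \E[T_s\one_\Omega]\le CK\big(1+\ln(t/K)\,F(t/6)^{1/2}\big).
\end{equation}
By (a), the region $|v|\ge1$ contributes at most $2K$. Since $T_s\le2t$
on $\Omega$, the region $|v|\le K/t$ also contributes at most $2K$.

For the remaining region, condition on $\HH$ and regard $S$ as the
function $S(v)=\sum_e|\alpha_e/v+\beta_e|$. Let
$\psi=\max_{|v|\le1}\varphi(v-\mu)$. As
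$(1+|g|)\varphi(g)\le C\varphi(g)^{1/2}$ for all real $g$, the
conditional contribution is at most
$$
 C(\Theta+1)\,\psi^{1/2}I,\qquad
 I=\int_{K/t<|v|<1}\one_{\{t<S(v)\le2t\}}\frac{dv}{|v|}.
$$
Put $\alpha=\sum|\alpha_e|$ and $\beta=\sum|\beta_e|$, so that
$\big|S(v)-\alpha/|v|\big|\le\beta$. If $\beta\le t/2$, the integrand
vanishes unless $t/2<\alpha/|v|\le5t/2$, and hence $I\le2\ln5$.

Suppose that $\beta>t/2$. We use $I\le2\ln(t/K)$ and estimate $\psi$. By
symmetry assume $\mu\ge0$. The identity
$\beta_e=2(\alpha_e/(2v)+\beta_e)-(\alpha_e/v+\beta_e)$ gives
$\beta\le2S(2v)+S(v)$. Thus, for each $v\in[1,2]$, one of $S(v)$ and
$S(2v)$ exceeds $t/6$. It follows that $\{v\in[1,4]:S(v)>t/6\}$ has
Lebesgue measure at least $1$. For $v\in[1,4]$ and $|v'|\le1$,
$$
 \frac{\varphi(v-\mu)}{\varphi(v'-\mu)}
 =e^{(v'^2-v^2)/2+\mu(v-v')}\ge e^{-8}.
$$
Therefore $\psi\le e^8\Prob\{S>t/6\mid\HH\}$. Taking expectations and
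using the Cauchy--Schwarz inequality proves~\eqref{eq:claim}.

Since $t\Prob(\Omega)\le\sum_s\E[T_s\one_\Omega]$, we obtain
\begin{equation}\label{eq:dyadic}
 F(t)-F(2t)\le\frac{CKm}{t}\big(1+\ln(t/K)\,F(t/6)^{1/2}\big)
 \qquad(t\ge K).
\end{equation}
Bound $F(t/6)$ by $1$ and sum over $t,2t,4t,\dots$ This gives
$F(t)\le CKm\,t^{-1}(1+\ln(t/K))$ for $t\ge K$. Now let $u=t/K\ge m^2$.
Then $F(t/6)\le Cu^{-1/2}(1+\ln u)$, trivially so if $u<6$. The
parenthesis in~\eqref{eq:dyadic} is therefore bounded for $t\ge Km^2$,
and a second summation finishes the proof. For $m=1$ and $t<K$ there is
nothing to prove.
\end{proof}

The noise makes solutions grow exponentially. As a result, their
$\ell_1$ and $\ell_2$ norms are comparable.

\begin{lemma}\label{lem:growth}
Let $\nu=\lceil136\,\omega^2\rceil$ and $0\le s\le k$. Then:
\begin{itemize}
\item[\rm(i)] $\E[X_s^2/X_k^2\mid\F_s]\le e^{-2(k-s)/\nu}$;
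\item[\rm(ii)] $\E[U_k^2\mid\F_s]^{1/2}\le U_se^{-(k-s)/\nu}+C\omega$,
and in particular $\E U_k^2\le C\omega^2$;
\item[\rm(iii)] if $s<k$, the vector $p$ in~\eqref{eq:cut} satisfies
$\E\|\hat p\|_1^2\le C\omega^2$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $X_k^2/X_{k-1}^2=1+\ip{a_k}{\hat x_{<k}}^2/d_k^2$. Given
$\F_{k-1}$, the events $|\ip{a_k}{\hat x_{<k}}|\ge1/2$ and
$|d_k|\le2\omega$ are independent, and each has probability at least
$1/2$. Hence
$\E[X_{k-1}^2/X_k^2\mid\F_{k-1}]\le1-1/(68\omega^2)$, which gives (i).

Dividing $(s,k]$ into blocks of length $\nu$, starting from the right,
we get
$$
 U_k\le U_s\frac{X_s}{X_k}
 +\sqrt\nu\sum_{r\ge0,\ k-r\nu>s}\frac{X_{k-r\nu}}{X_k}.
$$
Now (ii) follows from (i) and Minkowski's inequality.

Finally, $d_kp_k=1$ and $d_ip_i=-\sum_{i<j\le k}l_{ji}p_j$ for $s<i<k$.
Read backwards, $d_kp$ thus solves a recurrence of the
form~\eqref{eq:rec} whose coefficients satisfy the same assumptions. So
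(iii) follows from (ii).
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $y,w$ be solutions from time $s$ with $w_{\le s}\ne0$. For $k>s$ and
$t>0$,
$$
 \Prob\Big\{\Big|\frac{y_k}{w_k}\Big|>
 t\,\frac{\|y_{\le s}\|_1}{\|w_{\le s}\|}\ \Big|\ \F_s\Big\}
 \le\frac{C\omega^2}{t}.
$$
\end{lemma}

\begin{proof}
Condition on $\F_s$. We may assume $\|y_{\le s}\|_1=\|w_{\le s}\|=1$.
Split the cut at $s$ along $(\hat p,w_{\le s})$. By~\eqref{eq:cut},
$$
 \frac{y_k}{w_k}=\frac{\hat p^{\mathsf T}A^\circ y_{\le s}
 +(v-\mu)\ip{w_{\le s}}{y_{\le s}}}{v}.
$$
The vector $p$ is independent of $\F_s$. By~\eqref{eq:mink} and
Lemma~\ref{lem:growth}(iii), the variable
$\Theta=\sum|l^\circ_{ij}\hat p_iy_j|$ has second moment at most
$C\omega^4$. Apply Proposition~\ref{prop:sum} with $m=1$.
\end{proof}

\section{The quadratic bound}

This section proves the first half of the tail estimate in
Theorem~\ref{thm:main}.

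\begin{theorem}\label{thm:quad}
For all $t>0$, $\ \Prob\{\cc(L,b)>t\}\le C\omega n^2/t$.
\end{theorem}

We use Hilbert's inequality~\cite[Ch.~IX]{HLP}: for square-summable
sequences $u,w$,
\begin{equation}\label{eq:hilbert}
 \sum_{i,j\ge0}\frac{|u_iw_j|}{i+j+1}\le\pi\|u\|\,\|w\|.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Fix $k\le n$. The entry $l_{ij}$ with $j<i\le k$ belongs to exactly
$i-j$ cuts. Hence
$$
 S_k=\sum_{s=0}^{k-1}T_s,\qquad
 T_s=\frac1{|x_k|}\sum_{j\le s<i\le k}
 \frac{|\gamma_{ki}l_{ij}x_j|}{i-j}.
$$
Split the cut at $s$ along $(P,Q)=(\hat p,\hat x_{\le s})$. Then
$x_k=-\|p\|X_sv$, so~\eqref{eq:affine} gives hypothesis (b) of
Proposition~\ref{prop:sum}. Moreover, since $\sum P_i^2Q_j^2=1$,
$$
 T_s=\frac1{|v|}\sum_{j\le s<i\le k}\frac{|l_{ij}P_iQ_j|}{i-j}
 \le\frac{\Theta+|v-\mu|}{|v|},\qquad
 \Theta=\sum_{j\le s<i\le k}\frac{|l^\circ_{ij}P_iQ_j|}{i-j}.
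$$
By~\eqref{eq:mink} and~\eqref{eq:hilbert},
$\E\Theta^2\le(2\pi\omega)^2$. Proposition~\ref{prop:sum} now gives
$\Prob\{S_k>t/2\}\le C\omega n/t$ for $t\ge4\pi\omega n^2$. Sum over $k$
and use~\eqref{eq:cS}. For smaller $t$ the statement is trivial.
\end{proof}

Proposition~\ref{prop:sum} also improves the bounds of~\cite{CC13} for
other patterns of zeros. The next result is not used later.

\begin{proposition}
Fix a pattern of allowed entries that has at most $d$ positions in each
row and contains an invertible matrix. Let the allowed entries of $A$
and all entries of $b$ be independent Gaussians with variance $\sigma^2$
and means in $[-1,1]$. Then
$\Prob\{\cc(A,b)>t\}\le C\omega\sqrt d\,n^2/t$ for all $t>0$.
\end{proposition}

\begin{proof}
Divide the data by $\sigma$. Let
$\cc^{\det}(A)=\sum_{i,j}|a_{ij}\operatorname{cof}_{ij}(A)|/|\det A|$,
and let $A_k$ be $A$ with its $k$th column replaced by $b$.
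By~\cite[Lemmas~1 and~6]{CC09},
$\cc(A,b)\le\cc^{\det}(A)+\max_k\cc^{\det}(A_k)$.

Each of these $n+1$ matrices is almost surely invertible and has at most
$d+1$ random entries per row. For any one of them, write $\cc^{\det}$ as
the sum of its $n$ row sums. For row $i$, let $Q$ be the normalized
vector of cofactors of its random entries, and split the row along $Q$.
The determinant is an $\HH$-measurable multiple of $v$, every product
$a_{i'j}\operatorname{cof}_{i'j}$ is affine in $v$, and
$\|Q\|_1\le\sqrt{d+1}$. So Proposition~\ref{prop:sum} applies with $m=n$
and $K=2\omega\sqrt{d+1}$. A union bound gives the result for
$t\ge2Kn^2$, and it is trivial otherwise.
\end{proof}

\section{Alignment of solutions}

We next show that, for any solution $y$, the ratios $y_k/x_k$ converge
exponentially fast, at a rate that does not depend on the center.

\begin{theorem}\label{thm:align}
There is an absolute constant $C_0\ge136$ such that the following holds
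with $N=\lceil C_0\omega^9\rceil$. If $y$ is a solution from time $s$,
$h\ge1$ is an integer and $k,k'\ge s+h$, then
$$
 \E\Big[\Big|\frac{y_k}{x_k}-\frac{y_{k'}}{x_{k'}}\Big|^{1/4}
 \ \Big|\ \F_s\Big]\le C\,2^{-h/(2N)}
 \Big(\omega^2\sqrt{s+1}\,\frac{\|y_{\le s}\|_1}{X_s}\Big)^{1/4}.
$$
\end{theorem}

The proof rests on a contraction estimate for the quantities
$$
 R_k=\min_{\lambda\in\mathbb R}
 \frac{\|y_{\le k}-\lambda x_{\le k}\|_1}{X_k},\qquad V_k=R_kU_k .
$$
We denote by $\lambda_k^*$ an $\F_k$-measurable minimizer.

\begin{lemma}\label{lem:contract}
If $C_0$ is large enough, every solution $y$ from time $s$ satisfies
$\E[V_{s+2N}^{1/4}\mid\F_s]\le\frac12V_s^{1/4}$.
\end{lemma}

\begin{proof}
We condition on $\F_s$ and count indices from $s$. Thus $s=0$, and the
initial segments carry nonpositive indices. If $R_0=0$, then $y$ is a
multiple of $x$ and there is nothing to prove. Otherwise we subtract a
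multiple of $x$ from $y$ and rescale both sequences, so that
$$
  X_0=1,\qquad\lambda_0^*=0,\qquad R_0=\|y_{\le0}\|_1=1 .
$$
We use freely that $\omega\le N^{1/9}$ and that $N\ge C_0$ is large.

\medskip\noindent{\em Step 1: reduction to one event.}
For $0\le j<k\le2N$,
\begin{equation}\label{eq:RU}
 R_k\le R_j+\sqrt{2N}\max_{j<i\le k}\Big|\frac{y_i}{x_i}-\lambda_j^*\Big|,
 \qquad U_k\le\frac{U_0}{X_k}+\sqrt{2N}.
\end{equation}
Lemma~\ref{lem:ratio} and a union bound give
\begin{equation}\label{eq:apriori}
 \Prob\Big\{\max_{1\le k\le2N}|y_k/x_k|>t\Big\}\le N^2/t\qquad(t>0).
\end{equation}
Together these imply $\E(V_{2N}/V_0)^{1/2}\le CN^{3/2}$. It is enough to
prove
\begin{equation}\label{eq:goal}
 \Prob\{V_{2N}>V_0/256\}\le CN^{-2},
\end{equation}
since Cauchy--Schwarz then yields
$\E(V_{2N}/V_0)^{1/4}\le\frac14+CN^{-1/4}\le\frac12$.

Let $G$ be the event that, for all $0\le j<k\le2N$,
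$$
 X_j/X_k\le N^2e^{-(k-j)/\nu}\qquad\text{and}\qquad
 |y_k/x_k-\lambda_j^*|\le N^5R_j .
$$
By Lemma~\ref{lem:growth}(i), and by Lemma~\ref{lem:ratio} applied to
$y-\lambda_j^*x$ and $x$, each inequality fails with probability at most
$N^{-4}$. Hence $\Prob(G^c)\le6N^{-2}$. On $G$, \eqref{eq:RU} gives
$R_{2N}\le N^6R_j$ for $0\le j\le2N$.

If $U_0\ge N^7$, then on $G$
$$
 V_{2N}/V_0\le N^6\big(N^2e^{-2N/\nu}+\sqrt{2N}\,N^{-7}\big)\le1/256,
$$
and~\eqref{eq:goal} follows. Assume from now on that $U_0<N^7$. Since
$U_{2N}/U_0\le1+\sqrt{2N}$, it suffices to show that
$$
  E=G\cap\{R_{2N}>1/N\}
$$
has probability at most $CN^{-2}$. On $E$ we have $R_j\ge N^{-7}$ for
$0\le j\le2N$.

\medskip\noindent{\em Step 2: the law of $y$ given $x$.}
Write $y_{\le k}=\lambda_kx_{\le k}+z^k$ with $z^k\perp x_{\le k}$, and
put $Z_k=\|z^k\|$. Note that $z^0\ne0$. With $e_k$ the $k$th coordinate
vector, let
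$$
 f_k=\frac{X_{k-1}}{X_k}\Big(e_k-\frac{x_k}{X_{k-1}^2}\,x_{<k}\Big),
 \qquad\zeta_k=\ip{y_{\le k}}{f_k}.
$$
The unit vector $f_k$ spans the orthogonal complement of $x_{<k}^\perp$
(padded with a zero) in $x_{\le k}^\perp$. Therefore
\begin{equation}\label{eq:z}
  z^k=z^0+\sum_{j=1}^k\zeta_jf_j
\end{equation}
is an orthogonal sum, and $Z_k$ is nondecreasing. Put
$D_k=d_kX_k/X_{k-1}$. The recurrence gives
\begin{equation}\label{eq:zeta}
 \zeta_k=\frac{X_{k-1}}{X_k}(y_k-\lambda_{k-1}x_k)
 =-\frac{\ip{\bar a_k}{z^{k-1}}+Z_{k-1}g_k}{D_k},
\end{equation}
where $g_k=\ip{a_k-\bar a_k}{z^{k-1}}/Z_{k-1}$.

Let $\XX$ be generated by the $x_k$ and $d_k$, $1\le k\le2N$. Expand
$a_k-\bar a_k$ in an orthonormal basis that is a measurable function of
$x_{<k}$ and has first vector $\hat x_{<k}$. By induction on $k$, all
these coordinates are independent standard Gaussians, independent of the
diagonal entries. The sequence $x$ depends only on the diagonal entries
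and the first coordinates. Since $z^{k-1}\perp x_{<k}$ and $z^{k-1}$ is
determined by the earlier rows, the $g_k$ are independent standard
Gaussians given $\XX$.

Given $\XX$, the vector $\zeta=(\zeta_1,\dots,\zeta_{2N})$ determines
$y_{\le2N}$, so we may regard $E$ as a set of values of $\zeta$.
By~\eqref{eq:zeta}, the conditional density of $\zeta$ is
$$
 \varrho(\zeta)=\prod_{k=1}^{2N}\frac{|D_k|}{Z_{k-1}}\,\varphi(g_k).
$$

\medskip\noindent{\em Step 3: on $E$, only recent coordinates matter.}
Work on $E$. For $0\le i\le2N$ we have $\|y_{\le i}\|\le N^5X_i$, hence
$|\lambda_i|\le N^5$. We also have
$\|y_{\le i}\|_1\le N^5\|x_{\le i}\|_1$ and $U_i\le2N^7$. It follows that
$$
 \|(z^j)_{\le i}\|_1\le N^{13}X_i\qquad(0\le i\le j\le2N).
$$
Let $M=\lceil25\nu\ln N\rceil\le N$ and $N\le k\le2N$. Then
$X_{k-M}\le N^{-23}X_k$. Separating the coordinates of index at most
$k-M$ from the others, we get, for $0\le j\le k$,
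$$
 \|z^j\|_1\le N^{-10}X_k+\one_{\{j>k-M\}}\sqrt M\,Z_k .
$$
Take first $j=k$ and use $\|z^k\|_1\ge R_kX_k\ge N^{-7}X_k$. Then sum
over $j$. We obtain, on $E$ and for $N\le k\le2N$,
\begin{equation}\label{eq:local}
 Z_k\ge N^{-8}X_k,\qquad\sum_{j=N}^k\|z^j\|_1\le2M^{3/2}Z_k .
\end{equation}

\medskip\noindent{\em Step 4: a slow dilation.}
Let $\varepsilon=15N^{-1}\ln N$. Let $\Phi$ be the linear map that fixes
$\zeta_k$ for $k\le N$ and multiplies it by $e^{\varepsilon(k-N)}$ for
$k>N$. Denote by $\tilde z^k$ the vector~\eqref{eq:z} built from
$\Phi\zeta$. Comparing the coefficients of $z^N$ and of each
$\zeta_jf_j$, $j>N$, shows that for $N\le k\le2N$
$$
 \tilde z^k=e^{\varepsilon(k+1-N)}(z^k-\Delta_k),\qquad
 \Delta_k=(1-e^{-\varepsilon})\sum_{j=N}^ke^{-\varepsilon(k-j)}z^j .
$$
Put $\mu_k=\ip{\bar a_{k+1}}{\Delta_k}/Z_k$ and
$r_k=\|z^k-\Delta_k\|/Z_k$. Given $\XX$, these are functions of
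$\zeta_1,\dots,\zeta_k$. By~\eqref{eq:local}, on $E$ they satisfy
\begin{equation}\label{eq:eta}
 |\mu_k|\le\eta,\qquad|r_k-1|\le\eta,\qquad
 \text{where }\eta=2\varepsilon\omega M^{3/2}.
\end{equation}
Here $N\eta^2\le C\omega^8N^{-1}\ln^5N\le CN^{-1/9}\ln^5N$, which is as
small as we wish.

Replacing $\zeta$ by $\Phi\zeta$ in~\eqref{eq:zeta} turns $g_{k+1}$ into
$(g_{k+1}+\mu_k)/r_k$ for $k\ge N$. Hence
$$
 J:=\frac{\varrho(\Phi\zeta)\det\Phi}{\varrho(\zeta)}
 =\prod_{k=N}^{2N-1}
 \frac{\varphi\big((g_{k+1}+\mu_k)/r_k\big)}{r_k\,\varphi(g_{k+1})}.
$$
For $|\mu|,|r-1|\le\eta\le1/10$, completing the square gives
$$
 \int_{\mathbb R}\frac{r\,\varphi(g)^2}{\varphi((g+\mu)/r)}\,dg
 =\frac{r^2}{\sqrt{2r^2-1}}\,e^{\mu^2/(2r^2-1)}\le e^{C\eta^2},
$$
where we used $r^4=(2r^2-1)+(r^2-1)^2$. Bound $\one_E$ by the product of
the indicators of~\eqref{eq:eta} for $N\le k<2N$, and integrate out
$g_{2N},\dots,g_{N+1}$ in this order. The result is
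$\E[\one_EJ^{-1}\mid\XX]\le e^{CN\eta^2}\le2$. By Cauchy--Schwarz and a
change of variables,
$$
 \Prob(E\mid\XX)^2\le2\,\E[\one_EJ\mid\XX]
 =2\Prob\{\zeta\in\Phi(E)\mid\XX\}.
$$

For $\zeta\in E$, \eqref{eq:local} and~\eqref{eq:eta} give
$\|\tilde z^{2N}\|\ge\frac12N^{15}Z_{2N}>N^6X_{2N}$. So the event
$\zeta\in\Phi(E)$ implies $Z_{2N}>N^6X_{2N}$. On the other hand,
$$
 Z_{2N}/X_{2N}\le\|y_{\le2N}\|/X_{2N}
 \le\max\Big\{1,\max_{1\le k\le2N}|y_k/x_k|\Big\}.
$$
By~\eqref{eq:apriori}, this event has probability at most $N^{-4}$.
Jensen's inequality now gives $\Prob(E)^2\le2N^{-4}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
Let $q=\lfloor(h-1)/(2N)\rfloor\ge h/(2N)-1$ and $j=s+2Nq$, so that
$j<k,k'$. Since $R_j\le V_j$, iterating Lemma~\ref{lem:contract} gives
$\E[R_j^{1/4}\mid\F_s]\le2^{-q}V_s^{1/4}$. Integrating the tail in
Lemma~\ref{lem:ratio} gives
$$
 \E\big[|y_k/x_k-\lambda_j^*|^{1/4}\mid\F_j\big]\le C(\omega^2R_j)^{1/4},
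$$
and likewise for $k'$. Add the two bounds and use
$V_s\le\sqrt{s+1}\,\|y_{\le s}\|_1/X_s$.
\end{proof}

\section{The bound of order $n\log n$}

By alignment, all but a logarithmic number of rows contribute to $S_k$
an amount that is almost independent of $k$. The union bound over $k$ is
then needed only for the remaining rows.

\begin{theorem}\label{thm:lin}
For all $t\ge2$, $\ \Prob\{\cc(L,b)>t\}\le C\omega^{11}n\ln t/t$.
\end{theorem}

\begin{lemma}\label{lem:rows}
If $I\subseteq\{1,\dots,k\}$ has $m\ge1$ elements and
$t\ge C\omega^2m^2$, then
$$
 \Prob\Big\{\sum_{i\in I}T_{ik}>t\Big\}\le\frac{C\omega^2m}{t}.
$$
For $m=1$ this holds for all $t>0$.
\end{lemma}

\begin{proof}
For $i\in I$, split the cut at $i-1$ along $(e_i,Q)$, where
$Q=\hat x_{<i}$. By~\eqref{eq:cut},
$x_k=-\gamma_{ki}X_{i-1}(v+v_0)$, with $v_0$ and $\gamma_{ki}X_{i-1}$
both $\HH$-measurable. Add $v_0$ to $v$ and to $\mu$. Hypothesis (b) of
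Proposition~\ref{prop:sum} follows from~\eqref{eq:affine}, and
$$
 T_{ik}=\frac1{|v|}\sum_{j<i}|l_{ij}Q_j|\le\frac{\Theta+|v-\mu|}{|v|},
 \qquad\Theta=\sum_{j<i}|l^\circ_{ij}Q_j| .
$$
By~\eqref{eq:mink} and Lemma~\ref{lem:growth}(ii),
$\E\Theta^2\le4\omega^2\,\E U_{i-1}^2\le C\omega^4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
We may assume $t\ge C_1\omega^{11}n\ln t$ for a large absolute constant
$C_1$. In particular $t\ge6n$ and $t\ge\omega$. Let
$h=\lceil20N\ln t\rceil$, so that $2^{-h/(2N)}\le t^{-6}$.

Let $y^{(i)}$ be $W_i$ times the $i$th column of $L^{-1}$. It is a
solution from time $i$, and $T_{ik}=|y^{(i)}_k/x_k|$. For $i\le n$ we
have $\|y^{(i)}_{\le i}\|_1/X_i\le\|a_i\|/|d_i|$ and
$\E(\|a_i\|/|d_i|)^{1/4}\le C(\omega\sqrt n)^{1/4}$. By
Theorem~\ref{thm:align} and Markov's inequality, outside an event of
probability at most $Cn^2(\omega^3n)^{1/4}t^{-6}\le C/t$ we have
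$$
  T_{ik}\le T_{i,i+h}+1\qquad\text{whenever }i+h\le k\le n .
$$
In that case~\eqref{eq:cS} gives
\begin{equation}\label{eq:three}
 \tfrac12\cc(L,b)\le n+\sum_{i=1}^nT_{i,i+h}
 +\max_{k\le n}\sum_{\max\{0,k-h\}<i\le k}T_{ik}.
\end{equation}

By Lemma~\ref{lem:rows} with $m=1$,
$\E\min\{T_{i,i+h},t\}\le C\omega^2\ln t$. If the first sum
in~\eqref{eq:three} exceeds $t/6$, so does the sum of these truncated
variables. By Markov's inequality this has probability at most
$C\omega^2n\ln t/t$.

Each sum under the maximum has $m\le\min\{h,n\}$ terms, and
$C\omega^2m^2\le C\omega^2nh\le t/6$ by the choice of $C_1$. By
Lemma~\ref{lem:rows}, the maximum exceeds $t/6$ with probability at most
$C\omega^2nh/t\le C\omega^{11}n\ln t/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorems~\ref{thm:quad} and~\ref{thm:lin} give the tail bound. For the
expectation we use, for $u_0\ge1$,
$$
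 \E\ln\cc(L,b)\le u_0+\int_{u_0}^\infty\Prob\{\cc(L,b)>e^u\}\,du .
$$
With $u_0=\ln(\omega n^2)$, Theorem~\ref{thm:quad} gives the bound
$\ln(\omega n^2)+C$. This suffices if $\omega^{10}>n$. Otherwise put
$H=3\omega^{11}n$ and $u_0=\ln(H\ln H)$. By Theorem~\ref{thm:lin} the
integral is at most $C(u_0+1)/\ln H\le C$. To conclude, note that
$\ln H\le C\ln n$.
\end{proof}

\section{Lower bounds}

\subsection{Fixed noise level}

In this subsection $c$ denotes a positive constant that depends only on
$\sigma$, and $n$ is large in terms of $\sigma$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let $h=\lceil20N\ln n\rceil$ and $I=\{i:h<i\le n-h\}$, so that
$|I|\ge n/2$. Put $\Lambda_{ik}=\gamma_{ki}d_ix_i/x_k$. Since
$|\Lambda_{ik}|\le T_{ik}$, we have
$\cc(L,b)\ge\sum_{i\in I}|\Lambda_{in}|$.

Fix $i\in I$ and let $y$ be the solution from time $i$ with
$y_{\le i}=e_i$. Then $\Lambda_{ik}=x_iy_k/x_k$. Apply
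Theorem~\ref{thm:align} to $x_iy$ and take a union bound over $i$. With
probability at least $1-1/n$,
\begin{equation}\label{eq:Lam}
 |\Lambda_{in}-\Lambda_{i,i+h}|\le1\qquad\text{for all }i\in I .
\end{equation}

Let $w$ be the solution from time $i$ with $w_{\le i}=(\hat x_{<i},0)$,
and let $\xi=x_i/X_{i-1}=-\ip{a_i}{\hat x_{<i}}/d_i$. Then
$x=X_{i-1}(w+\xi y)$, and so
$$
 \Lambda_{i,i+h}=\frac{\xi}{\xi+\tau},\qquad
 \tau=\frac{w_{i+h}}{y_{i+h}} .
$$
The variable $\tau$ does not depend on row $i$. By
Lemma~\ref{lem:growth}(ii), $\E[U_{i-1}^2\mid\F_{i-h}]\le C\omega^2$. By
Lemma~\ref{lem:ratio}, given $\F_i$, each of the events
$|\tau|>tU_{i-1}$ and $|\tau|<1/t$ has probability at most
$C\omega^2/t$. Hence there is $K=K(\sigma)\ge1$ such that, given
$\F_{i-h}$, with probability at least $1/2$,
$$
  U_{i-1}\le K\qquad\text{and}\qquad1/K\le|\tau|\le K .
$$

Fix all rows other than row $i$ so that these inequalities hold. Then
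$\xi$ is a quotient of independent Gaussians of variance $1$ whose means
are bounded by $\omega K$. The density of such a quotient is positive,
and jointly continuous in its argument and the two means. It is
therefore at least $c$ on $[-K-1,K+1]$. For $t\ge1$, the inequality
$|\xi+\tau|<1/(2Kt)$ implies $|\Lambda_{i,i+h}|>t$. Thus
$$
 \Prob\{|\Lambda_{i,i+h}|>t\mid\F_{i-h}\}\ge c/t\qquad(t\ge1),
$$
and $Y_i=\min\{|\Lambda_{i,i+h}|,n^{1/4}\}$ satisfies
$\E[Y_i\mid\F_{i-h}]\ge c\ln n$.

The difference $Y_i-\E[Y_i\mid\F_{i-h}]$ is $\F_{i+h}$-measurable and
bounded by $n^{1/4}$. Two such differences are orthogonal when their
indices are at least $2h$ apart. Their sum over $I$ thus has second
moment at most $4hn^{3/2}$, and it exceeds $n$ in absolute value with
probability at most $4hn^{-1/2}$. With~\eqref{eq:Lam}, this gives
$\cc(L,b)\ge cn\ln n-2n$ with probability at least $1-n^{-1/4}$. The
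formula for the expectation follows from this, from $\cc(L,b)\ge1$ and
from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Small noise level}

We return to the original scaling, in which the noise has variance
$\sigma^2$. We need the inequality
\begin{equation}\label{eq:hazard}
 \Prob\{|a+g|>r\}\le e^{-r\varphi(a)/2}
 \qquad(g\sim\NN(0,1),\ r\ge0).
\end{equation}
To see it, take $a\ge0$. The hazard rate of $|a+g|$ at $r$ is at least
half the hazard rate of $g$ at $r-a$. The Gaussian hazard rate is
increasing, and its value at $-a$ is at least $\varphi(a)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $m$ be the largest even integer with $2m+1\le n$, so that
$m\ge n/4$. Let $u=(1,\dots,1,-1,\dots,-1)\in\mathbb R^m$ have $m/2$
entries of each sign. The center is the system
\begin{align*}
 \textstyle\sum_{j=1}^i(-1)^{i-j}x_j&=\one_{\{i\text{ odd}\}}
   &&(1\le i\le m),\\
 \textstyle x_{m+1}-\sum_{j=1}^mx_j&=0,\\
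 \textstyle x_k+\sum_{j=1}^mu_jx_j&=0
   &&(k\in O:=\{m+2,\dots,2m+1\}).
\end{align*}
Any further rows are arbitrary and play no role. Let $L_1$ be the
leading $m\times m$ block of $L$, and write $w'=(w_1,\dots,w_m)$ for any
sequence $w$. The matrix $\bar L_1^{-1}$ has ones on its diagonal and
subdiagonal and zeros elsewhere. The unperturbed value of $x'$ is
$\mathbf e=(1,\dots,1)$.

Let $\Xi$ be the matrix of noise variables $l_{ij}-\bar l_{ij}$ in the
first $2m+1$ rows, column $0$ included. Fix a small absolute constant
$\delta>0$. Let $G_1=\{\|\Xi\|\le\delta\}$, and let $G_0\supseteq G_1$
be the same event for the first $m+1$ rows of $\Xi$. The standard
estimate $\E\|\Xi\|^2\le C\sigma^2m$ gives
$\Prob(G_1^c)\le C\sigma^2m$.

\medskip\noindent{\em Step 1: large numerators.}
On $G_0$ we have $\|L_1^{-1}\|\le3$,
$\|L_1^{-1}-\bar L_1^{-1}\|\le6\delta$,
$\|x'-\mathbf e\|\le6\delta\sqrt m$, and $|l_{ij}|\ge1/2$ for
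$1\le j\le i\le m$. For $\delta$ small, it follows that
$X_m\le2\sqrt m$, that $X_{m+1}\ge|x_{m+1}|\ge m/2$, that $W_i\le Cm$
for $i\le m$, and that
$$
 W_i\ge\tfrac12\sum_{j=1}^i|l_{ij}x_j|\ge\tfrac14(i-6\delta m)
 \ge\frac m{10}\qquad(m/2<i\le m).
$$
The entries of $u^{\mathsf T}\bar L_1^{-1}$ of index $i>m/2$ have
absolute value at least $1$. Hence
$$
 Q:=\sum_{i\le m}|(u^{\mathsf T}L_1^{-1})_i|\,W_i
 \ge\Big(\frac m2-6\delta m\Big)\frac m{10}\ge\frac{m^2}{40}.
$$
Let $y=\sum_{i\le m}\pm y^{(i)}$, where $y^{(i)}$ is as in the proof of
Theorem~\ref{thm:lin} and the signs are those of
$(u^{\mathsf T}L_1^{-1})_i$. This is a solution from time $m$ with
$\ip u{y'}=Q$ and $|y_k/x_k|\le\cc(L,b)$ for $k\le n$. On $G_0$ it
satisfies $\|y_{\le m}\|\le Cm^{3/2}$.

On $G_1$, the diagonal block of $L$ in rows $m+1,\dots,2m+1$ has an
inverse of norm at most $2$. So every solution $w$ from time $m$
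satisfies $\|w_{\le2m+1}\|\le C\sqrt m\,(\|w_{\le m}\|+|\ip u{w'}|)$.
Put $\theta=\ip u{x'}/(\sigma m)$. As $\sigma\sqrt m\le1$, we get, on
$G_1$ and for $k\in O$,
\begin{equation}\label{eq:sizes}
 \|y_{<k}\|\le C\sqrt m\,Q,\qquad m/2\le X_{k-1}\le Cm(1+|\theta|).
\end{equation}
For $k\in O$ we can write
$$
 \ip{a_k}{y_{<k}}=Q+\sigma\|y_{<k}\|g_k',\qquad
 \ip{a_k}{x_{<k}}=\sigma(m\theta+X_{k-1}g_k),
$$
where each of $g_k,g_k'$ is standard Gaussian given $\F_{k-1}$. Let
$G_2$ be the event that $|g_k'|\le c_1/(\sigma\sqrt m)$ for all
$k\in O$, with $c_1$ a small absolute constant. If $c_0$ is small
enough, then
$$
 \Prob(G_2^c)\le2m\,e^{-c_1^2/(2\sigma^2m)}\le C\sigma^2m .
$$
On $G_1\cap G_2$ we have $\ip{a_k}{y_{<k}}\ge Q/2$ for all $k\in O$, and
therefore
\begin{equation}\label{eq:cY}
 \cc(L,b)\ge\frac{m^2}{80\,\sigma Y},\qquad
 Y=\min_{k\in O}|m\theta+X_{k-1}g_k| .
\end{equation}

\medskip\noindent{\em Step 2: a small denominator.}
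The bounds on $X_{k-1}$ in~\eqref{eq:sizes} define an event in
$\F_{k-1}$ that contains $G_1$. Applying~\eqref{eq:hazard} on these
events, successively for the $m$ rows in $O$, gives
$$
 \Prob(G_1\cap\{Y>r\}\mid\F_{m+1})
 \le\one_{G_0}\exp\Big(-\frac{r\,\varphi(2\theta)}{C(1+|\theta|)}\Big).
$$
Integrating in $r$ and using Jensen's inequality, we find
$$
 \E[\one_{G_1}\ln(1+Y)\mid\F_{m+1}]\le C(1+\theta^2)\one_{G_0}.
$$

We claim that $\E[\theta^2\one_{G_0}]\le C$. Since
$\ip u{\mathbf e}=0$, the first $m$ equations give
$$
 \sigma m\theta=-\sum_{i\le m}(u^{\mathsf T}\bar L_1^{-1})_i
 \big(\ip{a_i-\bar a_i}{x_{<i}}+(d_i-1)x_i\big),
$$
with coefficients bounded by $2$. On $G_0$ we may multiply the $i$th
inner product by $\one_{\{X_{i-1}\le2\sqrt m\}}$. These terms then form
a martingale with second moment at most $16\sigma^2m^2$. On $G_0$ the
diagonal terms sum to at most $4\sqrt m\,(\sum_{i\le m}(d_i-1)^2)^{1/2}$
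in absolute value, and this has second moment $16\sigma^2m^2$. The claim
follows.

Combining these estimates with~\eqref{eq:cY} and $\cc(L,b)\ge1$, we get
$$
 \E\ln\cc(L,b)\ge(1-C\sigma^2m)\ln(m^2/\sigma)-C .
$$
For $\sigma\le(n\ln n)^{-1/2}$ we have $\sigma^2m\ln(m^2/\sigma)\le C$
and $\omega\le2/\sigma$. This completes the proof.
\end{proof}

\section{On the accuracy of forward substitution}

It remains to pass from condition to accuracy. The hypothesis of
Corollary~\ref{cor:lop} means that the computed solution satisfies
\begin{equation}\label{eq:back}
 (L+\Delta L)\tilde x=b,\qquad
 |\Delta l_{ij}|\le(B+o(1))\,\emac\,|l_{ij}|
\end{equation}
as $\emac\to0$. In the standard model of floating-point arithmetic this
holds with $B=n$ for every order of
summation~\cite[Theorem~8.5]{Higham02}. It holds with $B=O(\log n)$ when
the inner products are summed pairwise.

\begin{proof}[Proof of Corollary~\ref{cor:lop}]
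Almost surely the solution map is differentiable at $(L,b)$ and no $x_k$
vanishes. By~\eqref{eq:back},
$|\tilde x_k-x_k|/|x_k|\le(B\,\cc(L,b)+o(1))\,\emac$ for every $k$.
Hence $\LoP(x)\le\log_{10}B+\log_{10}\cc(L,b)$. Take expectations and
apply Theorem~\ref{thm:main}.
\end{proof}

For fixed $\sigma$ and $B=O(\log n)$, the order of backward error used
in~\cite{CC13}, the expected loss is thus at most
$\log_{10}n+O(\log\log n)$ digits. The bound obtained there is
$5\log_{10}n+O(\log\log n)$.

\end{document}
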